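# Tree Pruning for Spin Glasses on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weitz's self-avoiding walk tree expresses a marginal of an Ising model through a recursion of exponential size. For maximum degree $\Delta$ and couplings $\pm\beta$, the recursion can be truncated when $(\Delta-1)\tanh\beta<1$. Beyond this point, approximate counting is NP-hard for worst-case signs.

We show that for independent symmetric couplings of bounded variance, the condition $(\Delta-1)\,\mathbb E\tanh^2J<1$ suffices once the recursion is averaged over edge orderings. For fixed $\Delta$, this gives a deterministic polynomial-time approximation scheme for marginals and the partition function, correct with high probability over the couplings. It applies to every graph and to all external fields chosen independently of the couplings. The condition is the spin glass threshold of the regular tree, and for couplings $\pm\beta$ no local algorithm for marginals can pass it on all graphs. We also prove decay of point-to-set correlations in the same range. Finally, we extend the algorithm to randomly signed parity interactions of any arity, in zero field, when $\Delta\tanh^2\beta\le1/11$.

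## I. Introduction

Many questions in inference and statistical physics reduce to computing marginals of a distribution that factorizes on a graph. Weitz [2] showed that, for binary pairwise models, such a marginal equals the root marginal of a tree of self-avoiding walks. Lu, Méasson and Montanari [1] brought this construction to coding theory under the name *tree pruning* (TP).

They met a basic obstacle. The usual reason for trusting a truncated tree is strong spatial mixing, a worst-case property that their models generally lack. On the other hand, their weights are random even when the graph is arbitrary. This raises the question we study: can random weights replace strong spatial mixing, on every graph?

We answer it for the basic model with random weights, the Edwards–Anderson spin glass. Three features of the answer are worth noting. $(i)$ It is sharp, in that the regular tree is the worst graph. $(ii)$ It requires no girth, expansion or randomness of the graph. $(iii)$ It rests on a part of the construction that normally plays no role, the ordering of the edges at each vertex.

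### A. The Mechanism and Relation to Earlier Work

Consider couplings $\pm\beta$ and put $\theta=\tanh\beta$. An error shrinks by a factor $\theta$ when it crosses an edge, and a node receives up to $\Delta-1$ errors. If they add coherently, we need $(\Delta-1)\theta<1$. This is the range of the known algorithms for arbitrary signs [2], [3]. It cannot be enlarged unless NP = RP [4].

On a tree with random signs the incoming errors are orthogonal, and the condition becomes $(\Delta-1)\theta^2<1$. This is the spin glass transition of the tree [5]. On a graph with loops the argument breaks down, because the same coupling appears in many branches of the self-avoiding walk tree. We show that averaging over two random edge orderings at each node restores the bound that orthogonality would give.

The earlier algorithms we know of that reach $\beta$ of order $\Delta^{-1/2}$ use special graphs.

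- On sparse random graphs, Glauber dynamics mixes rapidly up to a constant fraction of the threshold [6], [7].
- On random regular graphs, Chen, Wang and Zhang [8] obtain deterministic counting in the replica symmetric regime.
- On the complete graph, there are quasi-polynomial counting algorithms in zero field [9], and sampling algorithms [10].

The spectral criterion of [11] applies to all graphs. In a large box of $\mathbb Z^d$, however, it gains nothing from random signs, since large unfrustrated patches occur.

Correlation bounds have a longer history. Fisher [12] bounded ferromagnetic correlations by a sum over self-avoiding walks with weight $\theta$ per edge. For spin glasses, Newman's percolation criterion [13] is also of first order in the couplings, while Fröhlich and Zegarlinski [14] treat square-summable couplings at sufficiently high temperature. Fisher and Singh [15] study the critical point in high dimension. The weight $\theta^2$ appears in the information-percolation bounds of [16]. These concern the *planted* model, whose couplings are correlated with a hidden configuration. On a graph with many short loops, that model is far from ours.

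### B. Contributions and Outline

Section II recalls Weitz's recursion. Our results, all for independent symmetric couplings, are the following.

$(i)$ In Section III we bound the mean square truncation error by a sum over self-avoiding walks with weight $\mathbb E\tanh^2J$ per edge (Proposition 1). The main result, Proposition 2, turns this into approximation schemes for couplings of bounded variance. They run in polynomial time on sparse graphs and in quasi-polynomial time on dense ones.

$(ii)$ In Section IV we treat linear codes, that is, parity interactions of any arity. For fixed $\Delta$ and zero field we obtain a polynomial scheme when $\Delta\theta^2\le1/11$.

$(iii)$ In Section V we bound two-point and point-to-set correlations by walk sums and apply the bounds to $\mathbb Z^d$. We also show that the threshold is optimal for local algorithms.

The proofs use Fourier expansion in the signs and Enflo's inequality [17]. Fourier expansion in the couplings was combined with spin-flip symmetry by Chatterjee [18] to prove disorder chaos. The average of a telescoping sum over all orderings is Shapley's [19].

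These results have limits. The signs must be unbiased, so we do not address the low-noise decoding conjecture of [1]. We prove no computational hardness above the threshold. We obtain a sampler only on lattices.

## II. Spin Glasses and the Self-Avoiding Walk Tree

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. Given couplings $J\in\mathbb R^E$ and fields $b\in\mathbb R^V$, define
$$
\mu(\sigma)=\frac1Z\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{v\in V}b_v\sigma_v\Big),\qquad \sigma\in\{\pm1\}^V .
$$

Throughout, **the couplings are independent, and $J_e$ has the same law as $-J_e$.** They need not be identically distributed. Thus, given the magnitudes $|J_e|$, the signs are independent and uniform. (A zero coupling is assigned a random sign.) The graph and the fields are deterministic. Random choices that are independent of the couplings are covered by conditioning. We write
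$$
\eta_e=\mathbb E\tanh^2J_e .
$$

The *effective field* at $v$ is
$$
h(G,b,v)=\frac12\log\frac{\mu(\sigma_v=+1)}{\mu(\sigma_v=-1)},
$$
so that the magnetization at $v$ is $\tanh h(G,b,v)$. Subgraphs inherit their couplings from $G$. We also set
$$
g_J(h)=\operatorname{artanh}(\tanh J\,\tanh h).
$$
This function is odd in $J$. Its derivative in $h$ is $\tanh J\,(1-\tanh^2h)/(1-\tanh^2J\tanh^2h)$. Hence
$$
|g_J(h)|\le|J|,\qquad |g_J(h)-g_J(h')|\le|\tanh J|\,|h-h'| . \tag{1}
$$

Fix $v$, and label its neighbors $1,\dots,d$. Write $J_{vj}=a_jy_j$, with $a_j\ge0$ and $y_j=\pm1$. If $z$ is a sign vector indexed by some of the neighbors, let $b[z]$ be the fields on $G-v$ obtained by adding $a_iz_i$ to $b_i$ for each of those neighbors. Conditioning on $\sigma_v=\pm1$ then produces the model $(G-v,b[\pm y])$.

For an ordering $\pi$ of the neighbors, define $y^{\pi,j}\in\{\pm1\}^{[d]\setminus j}$ by
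$$
y^{\pi,j}_i=\begin{cases}-y_i&\text{if $i$ precedes $j$ in $\pi$,}\\ \phantom{-}y_i&\text{if $i$ follows $j$ in $\pi$.}\end{cases}
$$

**Lemma 1 (Weitz).** *For every ordering $\pi$,*
$$
h(G,b,v)=b_v+\sum_{j=1}^d y_j\,g_{a_j}\big(h(G-v,\,b[y^{\pi,j}],\,j)\big). \tag{2}
$$

*Proof.* For $f:\{\pm1\}^d\to\mathbb R$, let $D_jf=\frac12(f|_{z_j=1}-f|_{z_j=-1})$, a function of the other coordinates. Pass from $y$ to $-y$ by flipping the coordinates in the order $\pi$. This gives
$$
\tfrac12\big(f(y)-f(-y)\big)=\sum_{j=1}^d y_j\,D_jf(y^{\pi,j}). \tag{3}
$$
Take $f(z)=\log Z(G-v,b[z])$. The left side of (3) is then $h(G,b,v)-b_v$.

Adding a field $\pm a_j$ at a vertex of magnetization $m$ multiplies the partition function by $\cosh a_j\pm m\sinh a_j$. Therefore $D_jf(z)=g_{a_j}(h(G-v,b[z],j))$ for $z\in\{\pm1\}^{[d]\setminus j}$. ∎

Iterating (2) generates the self-avoiding walks from $v$. The fields added along the way are the effect of the "terminated" nodes of [1], whose values are set by the ordering. The exact answer does not depend on the ordering, but the truncated answer does.

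## III. Truncating the Tree with Random Orderings

### A. Averaging over Orderings

Suppose that each $D_jf$ in (3) is known only up to an error $\varepsilon_j$. The total error is
$$
S_\pi(y)=\sum_{j=1}^d y_j\,\varepsilon_j(y^{\pi,j}).
$$
The terms need not be orthogonal, since $\varepsilon_j$ depends on the other signs. For a fixed $\pi$ one can choose the $\varepsilon_j$ so that every term equals $y_1\cdots y_d$. The next lemma shows that errors cannot conspire in this way against random orderings.

**Lemma 2.** *Let $\varepsilon_j:\{\pm1\}^{[d]\setminus j}\to\mathbb R$ be arbitrary functions. Let $y\in\{\pm1\}^d$ and the orderings $\pi_1,\dots,\pi_r$ be independent and uniform. Then*
$$
\mathbb E\Big(\frac1r\sum_{\ell=1}^rS_{\pi_\ell}(y)\Big)^2\le c_r\sum_{j=1}^d\mathbb E\,\varepsilon_j^2,\qquad c_r=\max(1,2/r),
$$
*where $\mathbb E\,\varepsilon_j^2$ is taken at a uniform argument. The exact average over all orderings, which we denote by $r=\infty$, satisfies the same bound with $c_\infty=1$.*

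*Proof.* Write $y^A=\prod_{i\in A}y_i$, and expand $\varepsilon_j(z)=\sum_{A\ni j}x_j(A)\,z^{A\setminus j}$. Then
$$
S_\pi(y)=\sum_{A\ne\emptyset}y^A\sum_{j\in A}s^\pi_j(A)\,x_j(A),\qquad s_j^\pi(A)=(-1)^{\#\{i\in A:\ i\text{ precedes }j\}} .
$$
By Parseval's identity it suffices to prove, for each nonempty $A$ and each $x\in\mathbb R^A$, that
$$
\mathbb E\Big(\frac1r\sum_\ell\langle s^{\pi_\ell}(A),x\rangle\Big)^2\le c_r|x|^2. \tag{4}
$$

Let $k=|A|$. The case $k=1$ is immediate, so assume $k\ge2$. The signs $s=s^\pi(A)$ alternate along $\pi$. Their sum is therefore a constant $p$, equal to $1$ for odd $k$ and to $0$ for even $k$. They are also exchangeable. Expanding $(\sum_js_j)^2=p$ gives
$$
\mathbb E\,s_is_j=-\frac{k-p}{k(k-1)}\qquad(i\ne j).
$$

Write $x=\bar x\mathbf 1+w$ with $\sum_jw_j=0$. Then $\langle s,x\rangle=p\bar x+\langle s,w\rangle$, and
$$
\mathbb E\langle s,w\rangle=0,\qquad \mathbb E\langle s,w\rangle^2=\Big(1+\frac{k-p}{k(k-1)}\Big)|w|^2\le2|w|^2 .
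$$
The left side of (4) is thus at most $\bar x^2+(2/r)|w|^2$, with the last term absent for $r=\infty$. Since $|x|^2=k\bar x^2+|w|^2$, (4) follows. ∎

### B. The Truncation Scheme

Fix a root $v$ and a depth $t$. To each self-avoiding walk from $v$ of length less than $t$, attach $r$ uniform orderings of the unvisited neighbors of its endpoint. All these orderings are independent of each other and of the couplings. Set $\hat h_0=0$ and
$$
\hat h_t(G,b,v)=b_v+\frac1r\sum_{\ell=1}^r\sum_{j=1}^d y_j\,g_{a_j}\big(\hat h_{t-1}(G-v,\,b[y^{\pi_\ell,j}],\,j)\big). \tag{5}
$$
Here $\pi_1,\dots,\pi_r$ are the orderings attached to the root. The $r$ calls at $j$ have different fields, but they all use the same orderings, namely those attached to walks beginning with $v,j$.

Three values of $r$ are of interest.

- For $r=1$, this is Weitz's truncated tree with random orderings.
- For $r=2$, each walk of length $s$ gives rise to $2^s$ calls.
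- For $r=\infty$, the scheme is deterministic. The term $j$ depends only on the set $A$ of its predecessors, which has probability $|A|!\,(d-1-|A|)!/d!$. Each call therefore makes at most $d\,2^{d-1}$ further calls.

For $t\ge1$ define
$$
W_t(G,v)=\sum_{(e_1,\dots,e_t)}\eta_{e_1}\cdots\eta_{e_{t-1}}\,\mathbb E J_{e_t}^2,
$$
where the sum runs over the edge sequences of self-avoiding walks of length $t$ from $v$.

**Proposition 1.** *Let the couplings be independent and symmetric, with finite variances. For every graph $G$, all fields $b$, every vertex $v$ and every $t\ge1$,*
$$
\mathbb E\big(\hat h_t(G,b,v)-h(G,b,v)\big)^2\le c_r^{\,t}\,W_t(G,v).
$$
*The expectation is over the couplings and the orderings. For $r=2$ and $r=\infty$, the factor $c_r^{\,t}$ equals $1$.*

*Proof.* We use induction on $t$, for all $G,b,v$ at once. For $z\in\{\pm1\}^{[d]\setminus j}$ put
$$
\varepsilon_j(z)=g_{a_j}\big(\hat h_{t-1}(G-v,b[z],j)\big)-g_{a_j}\big(h(G-v,b[z],j)\big).
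$$
Identity (2) holds for each $\pi_\ell$. Subtracting its average from (5) gives
$$
\hat h_t(G,b,v)-h(G,b,v)=\frac1r\sum_\ell S_{\pi_\ell}(y).
$$

Condition on the magnitudes $a_1,\dots,a_d$, on the couplings of $G-v$, and on all orderings below the root. This fixes the functions $\varepsilon_j$, while $y$ and the root orderings remain independent and uniform. Lemma 2 gives
$$
\mathbb E(\hat h_t-h)^2\le c_r\sum_j\mathbb E\,\varepsilon_j(z)^2, \tag{6}
$$
where $z$ is uniform and independent of everything else.

If $t=1$, then $g_{a_j}(\hat h_0)=0$, so $|\varepsilon_j|\le a_j$ by (1). This proves the base case.

If $t>1$, condition on $a_1,\dots,a_d$ and $z$. The fields $b[z]$ are now deterministic, and the couplings and orderings in $G-v$ keep their law. By (1) and the induction hypothesis,
$$
\mathbb E\big[\varepsilon_j(z)^2\mid a,z\big]\le\tanh^2(a_j)\;c_r^{\,t-1}\,W_{t-1}(G-v,j).
$$
Insert this in (6), and use $W_t(G,v)=\sum_j\eta_{vj}W_{t-1}(G-v,j)$. ∎

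For maximum degree $\Delta$, bounded variances and $\eta_e\le\eta$, Weitz's own algorithm with random orderings therefore converges exponentially when $2(\Delta-1)\eta<1$. A second ordering removes the factor $2$.

### C. The Approximation Scheme

We say that an algorithm *$(\epsilon,\delta)$-approximates* the model if, with probability at least $1-\delta$, it returns $\log Z$ and all the magnetizations within additive error $\epsilon$. The probability is over the couplings and any randomness of the algorithm. Let $N_s(v)$ be the number of self-avoiding walks of length $s$ from $v$.

**Proposition 2 (main result).** *Let the couplings be independent and symmetric with $\mathbb EJ_e^2\le M$, where $M\ge1$. Let the fields be arbitrary and independent of the couplings. For all $\epsilon,\delta\in(0,1)$, the model can be $(\epsilon,\delta)$-approximated as follows.*

*$(i)$ Fix $\Delta\ge3$ and $\eta$ with $(\Delta-1)\eta<1$. If $G$ has maximum degree at most $\Delta$ and all $\eta_e\le\eta$, there is a deterministic algorithm with running time polynomial in $n,M,1/\epsilon,1/\delta$.*

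*$(ii)$ Fix $\kappa\ge1$ and $\eta$ with $\kappa\eta<1$. If $N_s(v)\le K\kappa^s$ for all $s,v$, and all $\eta_e\le\eta$, there is a randomized algorithm with running time polynomial in $n,K,M,1/\epsilon,1/\delta$.*

*$(iii)$ Fix $\lambda<1$. If $\sum_{e\ni v}\eta_e\le\lambda$ for all $v$, there is a randomized algorithm with running time $n^{O(\log(nM/\epsilon\delta))}$.*

*Proof.* Label the vertices $1,\dots,n$. Let $G_i$ be the subgraph induced on $\{i,\dots,n\}$, with fields
$$
b^{(i)}_w=b_w+\sum_{u<i,\ uw\in E}J_{uw}.
$$
This is the original model conditioned on $\sigma_1=\dots=\sigma_{i-1}=+1$. Put $h_i=h(G_i,b^{(i)},i)$. Computing the probability of the all-plus configuration by the chain rule gives
$$
\log Z=\sum_eJ_e+\sum_vb_v+\sum_{i=1}^n\log(1+e^{-2h_i}).
$$
Define $\hat Z$ by replacing each $h_i$ with its depth-$t$ estimate. We use $r=\infty$ in case $(i)$ and $r=2$ otherwise.

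The fields $b^{(i)}$ are independent of the couplings of $G_i$, so Proposition 1 applies. Let $W=\max_vW_t(G,v)$, which also bounds $W_t(G_i,i)$. The function $\log(1+e^{-2h})$ is $2$-Lipschitz, and hence
$$
\mathbb E(\log\hat Z-\log Z)^2\le4n^2W .
$$
Each estimated magnetization $\tanh\hat h_t(G,b,v)$ has mean square error at most $W$. By Markov's inequality and a union bound, the failure probability is at most $5n^2W/\epsilon^2$.

In the three cases, $W$ is at most
$$
M\Delta\,((\Delta-1)\eta)^{t-1},\qquad MK\kappa\,(\kappa\eta)^{t-1},\qquad Mn\,\lambda^{t-1},
$$
respectively. A depth $t=O(\log(nKM/\epsilon\delta))$ therefore suffices, where $K=1$ outside case $(ii)$. The number of calls for one estimate is, respectively,
$$
O\big((\Delta2^{\Delta-1})^t\big),\qquad O\big(K(2\kappa)^t\big),\qquad O\big((2n)^t\big).
$$
Rounding errors grow by at most a factor $O(n)$ per level, by (1). It is thus enough to keep $O(t\log n+\log(1/\epsilon))$ binary places. ∎

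Case $(ii)$ includes the Viana–Bray model on $G(n,c/n)$, with $c\ge1$ and any fields, whenever $c\eta<1$. Indeed, $\mathbb E\sum_vN_s(v)\le nc^s$. For any fixed $\kappa>c$, the hypothesis therefore holds with $K=n^2$, except with probability $O(1/n)$ over the graph.

Case $(iii)$ includes the Sherrington–Kirkpatrick model at every $\beta<1$, with any fields. It also includes every variance profile whose row sums are at most a constant $\lambda<1$.

## IV. Linear Codes

We now allow interactions of any arity and set the fields to zero. Let $E$ be a list of subsets of $V$, write $\sigma_B=\prod_{v\in B}\sigma_v$, and let
$$
Z=\sum_\sigma\exp\Big(\sum_{e\in E}J_e\sigma_e\Big).
$$
Let $H$ be the incidence matrix, with one row for each vertex. The Hartmann–Rudolph duality [20] used in [1] reads
$$
Z=2^n\prod_e\cosh J_e\sum_{x\in\{0,1\}^E:\ Hx=0\bmod2}\ \prod_e(\tanh J_e)^{x_e}.
$$
The last sum is the weight enumerator of a code, evaluated at randomly signed arguments. A degree bound $\Delta$ means that the parity checks have weight at most $\Delta$.

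For arbitrary complex arguments and arity $k$, Barvinok and Regts [21] approximate such sums when the arguments have size at most a small constant times $1/(\Delta\sqrt k)$. Random signs allow size of order $\Delta^{-1/2}$, whatever the arity.

**Proposition 3.** *Fix $\Delta\ge3$. Suppose that every vertex lies in at most $\Delta$ sets of $E$. Let the couplings be independent and symmetric with $|\tanh J_e|\le\theta$, where $\Delta\theta^2\le1/11$. Then a deterministic algorithm computes $\log Z$ within $\epsilon$, with probability at least $1-\delta$ over the couplings, in time polynomial in $n,|E|,1/\epsilon,1/\delta$. The same holds for the mean of $\sigma_B$, for any prescribed $B\subseteq V$.*

*Proof.* Condition on all the magnitudes. For a sublist $F\subseteq E$, let $m(F,B)$ be the mean of $\sigma_B$ in the model with interactions $F$. Then $m(F,\emptyset)=1$.

If $B\ne\emptyset$, let $v$ be its first vertex. Let $e_1,\dots,e_d$ be the sets of $F$ containing $v$, and let $y$ be the vector of their signs. Regard $m(F,B)$ as a function $f(y)$. The substitution $\sigma_v\mapsto-\sigma_v$ shows that $f(-y)=-f(y)$. By (3), for every ordering $\pi$,
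$$
m(F,B)=\sum_{j=1}^dy_j\,D_jf(y^{\pi,j}). \tag{7}
$$

Put $\tau=\tanh|J_{e_j}|$ and
$$
p=m(F-e_j,B),\qquad q=m(F-e_j,B\triangle e_j),\qquad u=m(F-e_j,e_j).
$$
Restoring $e_j$ with sign $\pm$ gives the mean $(p\pm\tau q)/(1\pm\tau u)$. Hence
$$
D_jf=\Phi(p,q,u),\qquad \Phi(p,q,u)=\frac{\tau(q-pu)}{1-\tau^2u^2}.
$$
The quantity $q-pu$ is the mean of $\sigma_B(\sigma_{e_j}-u)$, so $|q-pu|\le1-u^2\le1-\tau^2u^2$. Let $\hat p,\hat q,\hat u\in[-1,1]$. Comparing numerators and denominators separately, we obtain
$$
|\Phi(\hat p,\hat q,\hat u)-\Phi(p,q,u)|\le\frac{\theta}{1-\theta^2}\Big(|\hat p-p|+|\hat q-q|+(1+2\theta^2)|\hat u-u|\Big). \tag{8}
$$

We now define the estimates. Let $\hat m_t(F,\emptyset)=1$, and let $\hat m_0(F,B)=0$ for $B\neq\emptyset$. For $t\ge1$, average (7) over all orderings, replacing $p,q,u$ by their depth-$(t-1)$ estimates at the signs $y^{\pi,j}$. Then clip the result to $[-1,1]$, which cannot increase the error.

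Let $R_t$ be the largest mean square error at depth $t$, over all $F$ and $B$. We have $R_0\le1$. Apply Lemma 2 conditionally on the signs other than $y$. Together with (8) and the triangle inequality in $L^2$, it gives
$$
R_t\le\Delta\theta^2\Big(\frac{3+2\theta^2}{1-\theta^2}\Big)^2R_{t-1}\le\frac1{11}\Big(\frac{101}{32}\Big)^2R_{t-1}\le0.91\,R_{t-1}.
$$
Here we used $\theta^2\le1/33$. One estimate takes $O((3\Delta2^{\Delta-1})^t)$ calls.

Finally, add the interactions one at a time. If $F_e$ is the list of those preceding $e$, then
$$
\log Z=n\log2+\sum_e\log\cosh J_e+\sum_e\log\big(1+m(F_e,e)\tanh J_e\big).
$$
Each of the last logarithms is $1$-Lipschitz in $m\in[-1,1]$, because $\theta\le1/2$. Substituting $\hat m_t$ thus gives mean square error at most $|E|^2R_t$. A logarithmic depth and Markov's inequality complete the proof. ∎

## V. Theoretical Implications

We return to pairwise interactions with arbitrary fields.

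### A. Decay of Correlations

Proposition 1 controls boundary conditions that are independent of the couplings. A boundary condition drawn from $\mu$ itself is correlated with them. Its effect is measured by the point-to-set correlation, which also satisfies a walk bound.

For $S\subseteq V$, let $P^\pm$ be the law of $(\sigma_w)_{w\in S}$ given $\sigma_v=\pm1$. Define
$$
\rho(v,S)=\frac12\sum_s\Big(\sqrt{P^+(s)}-\sqrt{P^-(s)}\Big)^2,\qquad \Gamma(v,S)=\sum_{\gamma}\prod_{e\in\gamma}\eta_e .
$$
The last sum runs over self-avoiding walks from $v$ that end at their first visit to $S$. If $v\in S$, both quantities equal $1$.

**Proposition 4.** *For independent symmetric couplings, every graph and all fields,*
$$
\mathbb E\,\mathrm{Cov}_\mu(\sigma_v,\sigma_w)^2\le\Gamma(v,\{w\}),\qquad \mathbb E\,\rho(v,S)\le\Gamma(v,S).
$$

The first bound is an equality on a tree in zero field.

*Proof.* We begin with an estimate for one edge. Given $a\ge0$ and $h\in\mathbb R$, put
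$$
p=\tfrac12(1+\tanh(h+a))=\cos^2\phi,\qquad q=\tfrac12(1+\tanh(h-a))=\cos^2\chi,
$$
with $0<\phi\le\chi<\pi/2$. Then $p-q=\sin(\phi+\chi)\sin(\chi-\phi)$. Moreover,
$$
\cos(\chi-\phi)=\sqrt{pq}+\sqrt{(1-p)(1-q)}=\frac{\cosh h}{\sqrt{\cosh^2h+\sinh^2a}}\ge\frac1{\cosh a}.
$$
It follows that $p-q\le\sin(\chi-\phi)\le\tanh a$.

For $x,x'\ge0$, let $X=\sqrt{px+(1-p)x'}$ and $Y=\sqrt{qx+(1-q)x'}$. By the Cauchy–Schwarz inequality,
$$
X\ge\sqrt x\cos\phi\sin\chi+\sqrt{x'}\sin\phi\cos\chi,\qquad Y\ge\sqrt x\cos\chi\sin\phi+\sqrt{x'}\sin\chi\cos\phi .
$$
Thus $X+Y\ge\sin(\phi+\chi)(\sqrt x+\sqrt{x'})$. Since $X^2-Y^2=(p-q)(x-x')$, we conclude that
$$
|X-Y|\le\tanh a\;\big|\sqrt x-\sqrt{x'}\big|. \tag{9}
$$

We also need Enflo's inequality [17]. If $\psi$ maps $\{\pm1\}^d$ to a Euclidean space and $y$ is uniform, then
$$
\mathbb E|\psi(y)-\psi(-y)|^2\le\sum_j\mathbb E|\psi(y)-\psi(y^{\oplus j})|^2, \tag{10}
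$$
where $y^{\oplus j}$ is $y$ with coordinate $j$ flipped. Indeed, the two sides equal $4\sum_{|A|\text{ odd}}|\hat\psi(A)|^2$ and $4\sum_A|A|\,|\hat\psi(A)|^2$.

We prove the second bound by induction on the number of vertices, for all fields at once. Assume $v\notin S$, and use the notation of Section II. Let $\psi(z)$ be the entrywise square root of the law of the spins in $S$ in the model $(G-v,b[z])$. Then
$$
2\rho(v,S)=|\psi(y)-\psi(-y)|^2 .
$$

Fix all coordinates of $z$ except $z_j$. Let $P_j^\pm$ be the law of the spins in $S$ given $\sigma_j=\pm1$, which does not depend on $z_j$. The two values of $z_j$ give the laws $pP_j^++(1-p)P_j^-$ and $qP_j^++(1-q)P_j^-$, with $p,q$ as above and $a=a_j$. By (9) and (10),
$$
\mathbb E\,\rho(v,S)\le\sum_j\mathbb E\big[\tanh^2(a_j)\,\rho_j\big].
$$
Here $\rho_j$ is $\rho(j,S)$ in $G-v$, with fields that are independent of the couplings of $G-v$. Conditioning on the couplings at $v$ and applying the induction hypothesis bounds the right side by $\sum_j\eta_{vj}\Gamma_{G-v}(j,S)=\Gamma(v,S)$.

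For the first bound, let
$$
I(v,w)=\mu(\sigma_w=1\mid\sigma_v=1)-\mu(\sigma_w=1\mid\sigma_v=-1),
$$
so that $I(w,w)=1$. Repeat the induction with $\psi(z)$ equal to the probability that $\sigma_w=1$, using $p-q\le\tanh a$ in place of (9). This gives $\mathbb E\,I(v,w)^2\le\Gamma(v,\{w\})$. Finally, $\mathrm{Cov}_\mu(\sigma_v,\sigma_w)=\mathrm{Var}_\mu(\sigma_v)\,I(v,w)$, and the variance is at most $1$. ∎

### B. The Edwards–Anderson Model

Let $\kappa_d\le2d-1$ be the connective constant of $\mathbb Z^d$.

**Proposition 5.** *Fix $d\ge2$. Let the couplings on $\mathbb Z^d$ be i.i.d. and symmetric, with finite variance and $\kappa_d\,\mathbb E\tanh^2J<1$. Let the fields be arbitrary and deterministic. There are $C,c>0$ such that the following hold.*

*$(i)$ Take two finite regions containing the ball of radius $t$ about the origin, each with a boundary condition independent of the couplings. Their magnetizations at the origin satisfy $\mathbb E(m-m')^2\le Ce^{-ct}$.*

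*$(ii)$ On any subgraph with $n$ vertices, one can sample from a law whose total variation distance from $\mu$ has expectation at most $\delta$, in time $n\exp(O(\log^{d-1}(n/\delta)))$. For $d=2$ this is polynomial.*

*Proof.* By the definition of $\kappa_d$, the quantity $N_s\,(\mathbb E\tanh^2J)^s$ decays exponentially in $s$.

For $(i)$, a boundary condition adds fields that are independent of the interior couplings. The estimate $\hat h_t$, with $r=\infty$, reads only fields at distance less than $t$. It is therefore the same in both regions. Apply Proposition 1 twice.

For $(ii)$, let $\mu_i$ be $\mu$ conditioned on $\sigma_1=\dots=\sigma_i=+1$. Start from the all-plus configuration, which has law $\mu_n$. For $i=n,\dots,1$, let $\Lambda_i$ consist of the vertices of $G_i$ at $\ell^\infty$ distance less than $R$ from $i$. Resample the spins in $\Lambda_i$ from $\mu_{i-1}$, given all other spins. A transfer matrix does this in time $\exp(O(R^{d-1}))$.

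Let $S$ be the rest of $G_i$, and define $P^\pm$ in $(G_i,b^{(i)})$ with root $i$. The marginal of $\mu_i$ on $S$ is $P^+$, and that of $\mu_{i-1}$ is a mixture of $P^+$ and $P^-$. Step $i$ therefore adds at most
$$
\|P^+-P^-\|_{\rm TV}\le\sqrt{2\rho(i,S)}
$$
to the error. By Proposition 4, the expectation of this quantity is exponentially small in $R$. It suffices to take $R=O(\log(n/\delta))$. ∎

In zero field, a free boundary gives $m'=0$. Part $(i)$ then shows that the Edwards–Anderson order parameter $\lim\mathbb E\,m^2$ vanishes for every boundary condition independent of the couplings.

For couplings $\pm\beta$ on $\mathbb Z^3$, this covers $\beta\le0.48$. Comparison with the ferromagnet stops at its critical point, numerically about $0.22$. In high dimension, our range is $\beta<(1+o(1))/\sqrt{2d}$, the value predicted by mean field theory.

### C. Optimality of the Threshold

The transition on the tree is classical [5]. We include the short argument in the form needed here.

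**Proposition 6.** *Let the couplings be independent and uniform on $\{\pm\beta\}$, with $\lambda=(\Delta-1)\tanh^2\beta>1$. There is $c>0$ with the following property. For every $t$, any estimator of the magnetization at $v$ that reads only the ball of radius $t$ has mean square error at least $c$, on some tree of maximum degree $\Delta$ with some deterministic fields.*

*Proof.* Take the $(\Delta-1)$-ary tree of depth $k>t$. Put field $+1$ on all leaves, or field $-1$ on all leaves, and zero field elsewhere. The root magnetizations are $m_k$ and $-m_k$, and the estimator cannot distinguish the two models. One of its two mean square errors is thus at least $q_k=\mathbb E\,m_k^2$. We show that $\inf_kq_k>0$.

Write $x\oplus x'=(x+x')/(1+xx')$ and $\theta=\tanh\beta$. Then $m_{k+1}=X_1\oplus\dots\oplus X_{\Delta-1}$, where the $X_j$ are independent and symmetric with $\mathbb EX_j^2=\theta^2q_k$. We have $|x\oplus x'|\le|x|+|x'|$ and
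$$
\frac{(x\oplus x')^2+(x\oplus(-x'))^2}{2}=\frac{(x^2+x'^2)(1+x^2x'^2)-4x^2x'^2}{(1-x^2x'^2)^2}\ge x^2+x'^2-4x^2x'^2 .
$$
Adding the $X_j$ one at a time gives $q_{k+1}\ge\lambda q_k-4\Delta^3q_k^2$. Hence $q_{k+1}\ge q_k$ whenever $q_k\le q_*=(\lambda-1)/(4\Delta^3)$.

Restricting to the event that all the $X_j$ have positive sign also gives $q_{k+1}\ge2^{-\Delta}\theta^2q_k$. Therefore $q_k\ge\min(q_0,\,2^{-\Delta}\theta^2q_*)>0$ for all $k$. ∎

Two questions remain open. The first is whether one can sample in polynomial time on every bounded-degree graph when $(\Delta-1)\eta<1$. The usual reduction to marginals pins spins to values that depend on the couplings, and Proposition 1 does not cover such pinnings. The second is whether the condition of Proposition 3 can be relaxed to $(\Delta-1)\theta^2<1$.

## References

[1] Y. Lu, C. Méasson and A. Montanari, "TP decoding," arXiv:0710.0564, 2007.

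[2] D. Weitz, "Counting independent sets up to the tree threshold," STOC, 2006.

[3] J. Zhang, H. Liang and F. Bai, "Approximating partition functions of the two-state spin system," *Inform. Process. Lett.* 111, 2011.

[4] A. Sly and N. Sun, "Counting in two-spin models on d-regular graphs," *Ann. Probab.* 42, 2014.

[5] J. T. Chayes, L. Chayes, J. P. Sethna and D. J. Thouless, "A mean field spin glass with short-range interactions," *Comm. Math. Phys.* 106, 1986.

[6] K. Liu, S. Mohanty, A. Rajaraman and D. X. Wu, "Fast mixing in sparse random Ising models," arXiv:2405.06616.

[7] C. Efthymiou and K. Zampetakis, "On sampling diluted spin-glasses with unbounded interactions," arXiv:2603.22432.

[8] Z. Chen, C. Wang and X. Zhang, "Zero-freeness for random regular graphs up to the replica symmetry breaking threshold," arXiv:2610.40510.

[9] F. Bencs, K. Liu and G. Regts, "On zeros and algorithms for disordered systems: mean-field spin glasses," arXiv:2507.15616.

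[10] Z. Li, "Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model," arXiv:2610.08199.

[11] R. Eldan, F. Koehler and O. Zeitouni, "A spectral condition for spectral gap: fast mixing in high-temperature Ising models," *Probab. Theory Related Fields* 182, 2022.

[12] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Phys. Rev.* 162, 1967.

[13] C. M. Newman, "Disordered Ising systems and random cluster representations," in *Probability and Phase Transition*, Kluwer, 1994.

[14] J. Fröhlich and B. Zegarlinski, "The high-temperature phase of long-range spin glasses," *Comm. Math. Phys.* 110, 1987.

[15] M. E. Fisher and R. R. P. Singh, "Critical points, large-dimensionality expansions, and the Ising spin glass," in *Disorder in Physical Systems*, Oxford, 1990.

[16] Y. Polyanskiy and Y. Wu, "Application of information-percolation method to reconstruction problems on graphs," arXiv:1806.04195; E. Abbe and E. Boix-Adserà, "An information-percolation bound for spin synchronization on general graphs," *Ann. Appl. Probab.* 30, 2020.

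[17] P. Enflo, "On the nonexistence of uniform homeomorphisms between $L_p$-spaces," *Ark. Mat.* 8, 1969.

[18] S. Chatterjee, "Spin glass phase at zero temperature in the Edwards–Anderson model," arXiv:2301.04112.

[19] L. S. Shapley, "A value for n-person games," in *Contributions to the Theory of Games II*, Princeton, 1953.

[20] C. R. P. Hartmann and L. D. Rudolph, "An optimum symbol-by-symbol decoding rule for linear codes," *IEEE Trans. Inform. Theory* 22, 1976.

[21] A. Barvinok and G. Regts, "Weighted counting of solutions to sparse systems of equations," *Combin. Probab. Comput.* 28, 2019.
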